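# Deterministic and Deconfounded? Signed Sample Weights for Two-Tower Models in Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An additive two-tower model explains a click by the sum of two logits, one for the position of a document and one for its features [10, 19]. The fitted towers deteriorate when the ranker that produced the logs is strong [14, 20]. Hager, Zoeter and de Rijke [11] trace this effect to misspecification. When the ranker uses information that the relevance tower lacks, such as undocumented business rules or expert labels, the missing relevance is mistaken for position bias. They counter this with inverse propensity weights. They also observe that these weights do nothing under a deterministic policy, where every displayed document has propensity one.

This raises a question: *can any sample weights remove the confounding caused by a deterministic ranker whose scores were never logged?*

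Existing methods rely on something that is absent here. Identification through swaps [7] and intervention harvesting [2] need the same document at several ranks. Identification through overlapping features [11] needs relevance to be a function of the logged features. Regression discontinuity needs the scores [16]. Friedberg et al. [8] allow hidden confounding, but use past A/B tests and a position effect that is linear in the rank. Islam et al. [13] cover deterministic rankers, but assume heteroskedastic ranking errors and restrict how these errors covary with the errors of the click equation.

We show that the answer is yes if the candidates for a query are drawn independently and one feature that is related to the score has a known mean. The weights must take negative values, and they must depend on the *other* documents on the page. With $z_{(j)}$ denoting the centered feature at rank $j$, the simplest pair is

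$$
w_k=-\sum_{j>k}z_{(j)},\qquad w_{k+1}=\sum_{j\le k}z_{(j)}. \tag{1}
$$

These weights give ranks $k$ and $k+1$ exactly the same distribution of documents, including all unobserved attributes. We extend them to any number of ranks and, for discrete features, determine all weights with this property. We use them to identify the two-tower model under arbitrary omitted variables. Finally, we show that going without randomization multiplies the number of sessions needed to detect a small gap between these two ranks by order $1+n/\min(k,n-k)^2$, where $n$ is the number of candidates. Eq. (1) attains this rate, and no method improves on it.

Several ingredients come from econometrics. Berry et al. [5] use the characteristics of competitors as instruments, and Borusyak and Hull [6] recenter instruments by their known mean. Murphy and Weinhardt [15] estimate rank effects from variation in peers when scores are observed. Imbens and Rubin [12] and Abadie [1] use signed combinations to isolate the units that an instrument moves between two treatments, and for $n=2$, Eq. (1) is an instance of their identity. With more treatment levels, an instrument ordinarily yields only an average over all steps [4]. Here, the ranking reveals on which side of a document each competitor landed, and this lets us separate every step.

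## 2 Sample Weights for Deterministic Policies

Given a query $q$, the $n$ candidates $D_j=(x_j,s_j,\gamma_j)$ are independent and identically distributed. The features $x_j$ are logged. The score $s_j$ and the relevance logit $\gamma_j$ are hidden. Their joint distribution may depend on $q$ and is arbitrary apart from $E|\gamma|<\infty$.

The logging policy sorts by decreasing score. Ties are broken by an independent uniform number attached to each document, which we treat as part of the score. The quantile $t_j$, the probability that a fresh candidate for $q$ beats candidate $j$, is then uniform on $(0,1)$. We write $D_{(k)}$ for the document at rank $k$. Clicks follow the additive model

$$
P(C_k=1\mid q,D_1,\dots,D_n)=\sigma(\theta_k+\gamma_{(k)}), \tag{2}
$$

where $\sigma$ is the sigmoid function. Clicks on one page may be dependent. The expert policy of [11] is the case $s=\gamma$, and its noisy and inverted versions are covered as well.

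A *centered feature* is a known bounded function $z=z(q,x)$ with $E[z\mid q]=0$. An example is a bounded text-matching score minus its mean over the pool from which the candidates are drawn. Appendix C discusses this requirement.

A *weight* is a bounded function of $q$ and $x_{(1)},\dots,x_{(n)}$. Two weights *balance* ranks $k\ne k'$ if

$$
E[w_k\,\phi(q,D_{(k)})]=E[w_{k'}\,\phi(q,D_{(k')})] \tag{3}
$$

for every bounded $\phi$ and every distribution of $(s,\gamma)$ given $(q,x)$. Eq. (3) then extends to integrable $\phi$ by dominated convergence. Balance is what randomly swapping the two ranks would provide. We first show that weights of the usual kind cannot provide it.

**Lemma 2.1 (No balance from conventional weights).** *Suppose $w_k$ and $w_{k'}$ balance two ranks. If $w_k$ is non-negative, or depends only on $(q,x_{(k)})$, then $w_k=0$ almost surely.*

*Proof.* Take a score that is independent of the query and features. Given $q$, the sorted features are then i.i.d. and independent of the sorted quantiles. Apply Eq. (3) to $\phi=f(q,x)\,(t-E\,t_{(k')})$. The right side is zero, and $E\,t_{(k)}\ne E\,t_{(k')}$, so $E[w_kf(q,x_{(k)})]=0$ for all bounded $f$. Choosing $f=1$ or $f=w_k$ shows that $w_k$ vanishes almost surely on i.i.d. features. It therefore vanishes on all $n!$ reorderings of them, and so under every policy. ∎

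### 2.1 Balance through deleted documents

Fix ranks $k,\dots,k+d$ and centered features $z^1,\dots,z^d$. Let $G$ be a bounded function of the query and an ordered list of $n-d$ feature vectors. For $a=0,\dots,d$, define the *deletion weights*

$$
w_{k+a}=(-1)^{d-a}\sum_{j_1,\dots,j_d} z^1_{(j_1)}\cdots z^d_{(j_d)}\;G(q,\text{ page without ranks }j_1,\dots,j_d). \tag{4}
$$

The sum runs over distinct ranks with $j_1,\dots,j_a<k+a$ and $j_{a+1},\dots,j_d>k+a$. The *basic weights* have $G=1$ and $z^1=\dots=z^d=z$. For $d=1$, they are Eq. (1).

**Theorem 2.2 (Exact balance).** *Any two of the weights in Eq. (4) balance their ranks. For the basic weights and every $a$,*

$$
E[w_{k+a}\,\phi(q,D_{(k+a)})]=E[\omega\,\phi(q,D)],\qquad
\omega=\frac{n!\;Z_q(t)^d\,t^{k-1}(1-t)^{n-k-d}}{(k-1)!\,(n-k-d)!}. \tag{5}
$$

*Here $D$ is a single unsorted candidate with quantile $t$, and $Z_q(v)=E[z\,\mathbf 1\{t<v\}\mid q]$.*

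*Proof.* Label the candidates before sorting, and write $j\succ i$ if $j$ is ranked above $i$. For distinct labels $i,j_1,\dots,j_d$, delete $j_1,\dots,j_d$ and sort the remaining candidates. Let $H$ be the product of $\phi(q,D_i)$, the value of $G$ on this shorter list, and the indicator that $i$ is $k$-th in it.

If exactly $a$ deleted documents lie above $i$, then $i$ is $k$-th in the shorter list precisely when it is at rank $k+a$ on the page. Hence

$$
w_{k+a}\,\phi(q,D_{(k+a)})=\sum_{i,j_1,\dots,j_d}H\prod_{e\le a}z^e_{j_e}\mathbf 1\{j_e\succ i\}\prod_{e>a}\bigl(-z^e_{j_e}\bigr)\mathbf 1\{i\succ j_e\}.
$$

Subtract the same expression for $a-1$. In each term, the factor with $e=a$ becomes

$$
z^a_{j_a}\bigl(\mathbf 1\{j_a\succ i\}+\mathbf 1\{i\succ j_a\}\bigr)=z^a_{j_a}.
$$

No other factor involves $D_{j_a}$, because the relative order of the other candidates does not depend on it. Each term thus has mean zero given $q$, which proves balance.

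For Eq. (5), take $a=d$ and condition on $q$ and $D_i$. There are $n!/(n-d-1)!$ terms. Each deleted document contributes $Z_q(t_i)$, and the indicator in $H$ contributes $\binom{n-d-1}{k-1}t_i^{k-1}(1-t_i)^{n-k-d}$. ∎

The factor $\omega$ is non-negative whenever $d$ is even. It is also non-negative if $E[z\mid q,t]$ is non-increasing in $t$, since $Z_q$ is then concave with $Z_q(0)=Z_q(1)=0$.

Let $\operatorname{ce}(c,y)=-c\log\sigma(y)-(1-c)\log(1-\sigma(y))$. This loss is affine in $c$. By Eq. (5), the weighted objective for bias logits $\theta'$ and a relevance tower $r$ is

$$
\sum_l E\bigl[w_l\operatorname{ce}(C_l,\theta'_l+r(x_{(l)}))\bigr]
=\sum_l E\bigl[\omega\operatorname{ce}(\sigma(\theta_l+\gamma),\theta'_l+r(x))\bigr], \tag{6}
$$

where $l$ runs over any subset of the balanced ranks. Thus, *when $\omega\ge0$, the weighted logs of a deterministic ranker have the same expected loss as an experiment that draws documents in proportion to $\omega$ and assigns them to these ranks at random.*

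### 2.2 Balance through other weights

Weights could use the order of the other documents in many ways beyond Eq. (4). None of these gives anything new. Call $w_k$ *null* if the left side of Eq. (3) is zero for all $\phi$ and all policies. Null weights affect only the variance of an estimate.

**Theorem 2.3 (All balancing weights).** *Fix a query whose features take finitely many values. Weights $w_k$ and $w_{k+d}$ balance their ranks if and only if, up to null weights, the pair is a finite sum of pairs of deletion weights from Eq. (4).*

*Moreover, a balancing weight $w_k$ that is not null cannot be written as a sum of terms that each involve fewer than $d$ documents besides the one at rank $k$.*

The proof is in Appendix A. It treats the hidden score distribution as a path and the weighted logs as its iterated integrals. In short, *moving a document by $d$ ranks takes $d$ competitors, and deleting them is the only mechanism.*

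## 3 Identifiability under Omitted Variables

### 3.1 Identification through click probabilities

The identifiability analyses in [7, 11] take the click probability of every displayed query-document pair as given. This corresponds to showing each page to many users in one fixed order. We then know the logits $L_k=\theta_k+\gamma_{(k)}$.

**Theorem 3.1 (Identification without swaps or a relevance model).** *Let $n\ge3$, and let $z$ be a centered feature for which $E[z\mid q,t]$ is not almost surely zero. For $k\le n-2$, the basic weights with $d=2$ satisfy $E[w_k]>0$ and*

$$
\theta_{k+a}-\theta_k=\frac{E[w_{k+a}L_{k+a}]-E[w_kL_k]}{E[w_k]},\qquad a=1,2. \tag{7}
$$

*Hence all bias logits, and the relevance logits of all displayed documents, are identified up to one additive constant.*

*Proof.* The function $Z_q(v)=\int_0^vE[z\mid q,t]\,dt$ is continuous, and with positive probability it is not identically zero. Since $d=2$, we obtain $E\,\omega>0$. Eq. (5) with $\phi=1$ and $\phi=\gamma$ gives

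$$
E[w_{k+a}]=E\,\omega,\qquad E[w_{k+a}L_{k+a}]=\theta_{k+a}E\,\omega+E[\omega\gamma].
$$

Subtracting yields Eq. (7). Any other model with the same observable distribution has the same centered features and the same $E[w_k]$, so it obeys the same formula. The windows $\{k,k+1,k+2\}$ connect all ranks, and $\gamma_{(k)}=L_k-\theta_k$. ∎

The model with one free logit per document is known to be unidentifiable when each document appears at a single rank [7, 11]. The argument adds an offset $\Delta_k$ to $\theta_k$ and subtracts it from every document at rank $k$. That change makes the relevance of a document depend on its competitors, which independent candidates rule out. Thus, *one centered feature that is related to the score identifies the model, even under the expert policy and even if no document ever changes rank.*

### 3.2 Identification through single clicks

Now suppose each page is shown once. Under the multiplicative click model, where the click probability is $e_k\rho_{(k)}$ with positive factors, Eq. (5) gives the exact ratio

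$$
e_{k'}/e_k=E[w_{k'}C_{k'}]\,/\,E[w_kC_k]
$$

whenever $\omega\ge0$ and $E\,\omega>0$. Under Eq. (2), omitted variables shrink logit differences even in randomized data. This is the classical attenuation of logistic effects [17], and it is the only error in the fitted position bias that survives our weights.

**Lemma 3.2 (Only attenuation remains).** *Suppose $\omega\ge0$, $E\,\omega>0$, and $|\gamma-r_0(x)|\le b$ for some function $r_0$. Minimize Eq. (6) on two balanced ranks $k,k'$ with an unrestricted relevance tower. Every minimizer satisfies*

$$
\hat\theta_k-\hat\theta_{k'}=\kappa\,(\theta_k-\theta_{k'})\quad\text{for some}\quad \cosh^{-2}(b/2)\le\kappa\le1 .
$$

*Proof.* All expectations below are under the distribution reweighted by $\omega$. Fix $x$, and let $p=\sigma(\vartheta+\gamma)$ and $m=m_x(\vartheta)=E[p\mid x]$. As in [17],

$$
\frac{d}{d\vartheta}\operatorname{logit}m=1-\frac{\operatorname{Var}(p\mid x)}{m(1-m)}\le1.
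$$

Put $c=\vartheta+r_0(x)$ and $p_\pm=\sigma(c\pm b)$. Since $p\in[p_-,p_+]$, we have $\operatorname{Var}(p\mid x)\le(p_+-m)(m-p_-)$. Together with the Cauchy–Schwarz inequality, this bounds the derivative below by

$$
\frac{p_+p_-}{m}+\frac{(1-p_+)(1-p_-)}{1-m}
\ge\Bigl(\sqrt{p_+p_-}+\sqrt{(1-p_+)(1-p_-)}\Bigr)^2
=\frac{\cosh c+1}{\cosh c+\cosh b}.
$$

The last expression is at least $2/(1+\cosh b)=\cosh^{-2}(b/2)$. Therefore $\Delta_x=\operatorname{logit}m_x(\theta_k)-\operatorname{logit}m_x(\theta_{k'})$ lies in the interval claimed for $\hat\theta_k-\hat\theta_{k'}$.

At a minimizer, the residuals $\epsilon_l(x)=m_x(\theta_l)-\sigma(\hat\theta_l+\hat r(x))$ satisfy $\epsilon_k(x)+\epsilon_{k'}(x)=0$ almost surely and $E\,\epsilon_k=0$. By the first condition, $\epsilon_k(x)$ has the sign of $\Delta_x-(\hat\theta_k-\hat\theta_{k'})$. If the fitted gap were outside the interval, this sign would be constant and non-zero, contradicting the second condition. ∎

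The lower end of the interval cannot be improved even under uniform shuffling. It is approached when $\gamma=\pm b$ is an independent fair coin and both bias logits tend to zero. Thus, *the weighted fit has the correct sign and a relative error of at most $b^2/4$, with the same worst case as full randomization.*

## 4 Cost of a Deterministic Logging Policy

Signed weights add variance, so we ask how much data they need and whether another method could need less. We study the task of determining the sign of $\theta_k-\theta_{k+1}$, which attenuation does not affect. A swap experiment detects a gap of size $\varepsilon$ from order $\varepsilon^{-2}$ sessions.

Fix $0<\delta\le1$ and $B>0$. Consider all models with a given centered feature such that

$$
|z|\le1,\qquad Z_q(v)\ge\delta v(1-v)\ \text{ for all }q,v,\qquad |\theta_l+\gamma|\le B\ \text{ for all }l.
$$

The parameter $\delta$ measures how well the feature predicts the ranking. Each session has a freshly drawn query and candidates. Let $N^*(\varepsilon)$ be the fewest sessions from which some procedure finds the sign with probability at least $3/4$ in every such model with $|\theta_k-\theta_{k+1}|\ge\varepsilon$.

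**Theorem 4.1 (Optimal sample size).** *Let $\bar k=\min(k,n-k)$ and $\Lambda=1+n/\bar k^2$. Then*

$$
\frac{\Lambda}{300\,\varepsilon^2}\le N^*(\varepsilon)\le\Bigl\lceil\frac{180\,\Lambda}{\delta^2\,\sigma'(B)^2\,\varepsilon^2}\Bigr\rceil .
$$

*The upper bound holds for all $\varepsilon>0$ and is attained with Eq. (1). The lower bound holds for all $\varepsilon$ below a positive threshold depending on $n$, $k$ and $B$.*

*Proof of the upper bound.* Use the sign of the sample mean of $\Psi=w_kC_k-w_{k+1}C_{k+1}$. By Eq. (5),

$$
E\,\Psi=E\bigl[\omega\,(\sigma(\theta_k+\gamma)-\sigma(\theta_{k+1}+\gamma))\bigr].
$$

For $d=1$, $\omega$ equals $nZ_q(t)$ times the $\mathrm{Beta}(k,n-k)$ density. Hence $\omega\ge0$ and $E\,\omega\ge\delta k(n-k)/(n+1)\ge\delta\bar k/3$. So $E\,\Psi$ has the correct sign and magnitude at least $\delta\bar k\sigma'(B)\varepsilon/3$.

One of the two weights is bounded by $\bar k$ in absolute value. Their difference is $\sum_jz_j$, whose second moment is at most $n$. Therefore $E\,\Psi^2\le(2\bar k+\sqrt n)^2\le5\bar k^2\Lambda$, and Chebyshev's inequality gives the bound. ∎

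Appendix B proves the lower bound, which applies to every procedure, weighted or not. Thus, for a feature of fixed strength, *a hidden deterministic ranker costs a factor of order $n$ at the top rank, but only a constant factor at ranks at least $\sqrt n$ from both ends of the candidate list.*

## 5 Example

We illustrate the weights on a case that can be computed by hand. Let $n=2$, and let there be no position bias. A document with quantile $t$ is clicked with probability $1-t$, so the policy sorts by true relevance. The only feature is $z=+1$ if $t<1/2$ and $z=-1$ otherwise.

| Page | Probability | Click rate at rank 1 | Click rate at rank 2 | $w_1$ | $w_2$ |
|---|---|---|---|---|---|
| $(+,+)$ | 1/4 | 5/6 | 2/3 | −1 | +1 |
| $(+,-)$ | 1/2 | 3/4 | 1/4 | +1 | +1 |
| $(-,-)$ | 1/4 | 1/3 | 1/6 | +1 | −1 |

Without weights, the click rates at ranks 1 and 2 are $7/9$ and $2/3$ for positive documents, and $1/3$ and $2/9$ for negative ones. Both odds ratios equal $7/4$. The two-tower model therefore reports a spurious bias of $\ln(7/4)\approx0.56$. Yet the features overlap, and the mean residual is zero for every combination of feature and rank.

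With weights, each combination has mass $1/4$. The click rate is $2/3$ at both ranks for positive documents and $1/3$ at both ranks for negative ones. The fitted bias is exactly zero.

## 6 Conclusion

A deterministic ranker with hidden scores can be deconfounded by signed weights built from a document's competitors. We characterized these weights, used them to identify two-tower models with omitted variables, and showed that their sample cost is optimal up to constants. For practice, the results suggest (i) logging feature means of the candidate pool, (ii) using Eq. (1) to check fitted position bias, since residuals by feature and rank can vanish under confounding, and (iii) spending any randomization budget on the top $\sqrt n$ ranks. Our results are theoretical, and we have not evaluated the weights on real click logs.

## A Balance through Other Weights

Let $\mathcal X$ be the finite set of feature values, with probabilities $\mu_x>0$. Let $\mathcal A_m$ be the space of real functions on $\mathcal X^m$. The space $\mathcal A=\bigoplus_m\mathcal A_m$ is a commutative algebra under the shuffle product

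$$
(fg)(x_1,\dots,x_{m+m'})=\sum_{|J|=m}f(x_J)\,g(x_{J^c}),\qquad f\in\mathcal A_m,\ g\in\mathcal A_{m'},
$$

where subsequences keep their order. Choose a basis $z^0=1,z^1,z^2,\dots$ of $\mathcal A_1$ in which $z^i$ is centered for $i\ge1$. Words in these letters, read as tensor products, form a basis of $\mathcal A$. For a Lipschitz path $p$ in $\mathbb R^{\mathcal X}$ and $f\in\mathcal A_m$, define

$$
\langle f,p\rangle=\sum_{x_1,\dots,x_m}f(x_1,\dots,x_m)\int_{t_1<\dots<t_m}\dot p_{x_1}(t_1)\cdots\dot p_{x_m}(t_m)\,dt .
$$

This value does not depend on how the path is parametrized. We use three classical results; see also [3, Section 4].

- **Ree** [18, Chapter 3]. For every path $p$, the map $f\mapsto\langle f,p\rangle$ is an algebra homomorphism.
- **Radford** [18, Theorem 6.1]. $\mathcal A$ is the polynomial algebra freely generated by the Lyndon words. The generators of degree one are the letters.
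- **Chen–Chow** [9, Theorem 7.28; 3, Theorem 4.4]. Every unital algebra homomorphism $\mathcal A\to\mathbb R$ agrees in degrees up to $n$ with $\langle\cdot,p\rangle$ for some piecewise linear path $p$.

By the last two, the generators of degree at most $n$ take any prescribed values on some piecewise linear path.

*Proof of Theorem 2.3.* Sufficiency follows from Theorem 2.2. For necessity, let $k'=k+d$ and suppose that $w_k,w_{k'}$ balance.

*Step 1: Policies are paths.* A policy defines a path $p_x(v)=P(\text{feature}=x,\ t\le v)$ from $0$ to $\mu$. The sorted features and quantiles have density $n!\prod_j\dot p_{x_j}(t_j)$ on $t_1<\dots<t_n$. Fixing the $l$-th argument of $w_l$ at $x$ gives an element $w_l^x\in\mathcal A_{l-1}\otimes\mathcal A_{n-l}$, and

$$
E[w_l\,\phi(D_{(l)})]=n!\sum_x\int_0^1E[\phi\mid x,t]\;\bigl\langle w_l^x,\;p|_{[0,t]}\otimes p|_{[t,1]}\bigr\rangle\,\dot p_x(t)\,dt. \tag{8}
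$$

Every finite sequence of strictly positive increments that sum to $\mu$ defines a piecewise linear path of this kind. For such a path, balance implies that $\langle w_k^x-w_{k'}^x,\,p|_{[0,t]}\otimes p|_{[t,1]}\rangle=0$ for almost all $t$, and by continuity for all $t$.

Take $t$ to be a breakpoint, and fix the number of pieces on each side. The pairing is a polynomial in the increments. Positive increments form a non-empty open subset of the affine space of increments summing to $\mu$, so the polynomial vanishes on that entire space. Hence $w_k^x-w_{k'}^x$ vanishes on *every* pair of piecewise linear paths whose total increments sum to $\mu$.

*Step 2: Balance is a polynomial identity.* View $\mathcal A\otimes\mathcal A$ as a polynomial ring in two copies of the generators. The *upper* copy describes the documents above the weighted one, and the *lower* copy those below it. Write $\alpha_i$ and $\beta_i$ for the upper and lower copies of $z^i$. The increments sum to $\mu$ exactly when

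$$
\alpha_0+\beta_0=1,\qquad \beta_i=-\alpha_i\quad(i\ge1).
$$

Let a bar denote the substitution $\beta_i=-\alpha_i$ for all $i\ge1$. By Step 1 and the Chen–Chow theorem, $\bar w_k^x-\bar w_{k'}^x$ vanishes whenever $\alpha_0+\beta_0=1$.

This polynomial is homogeneous when each generator is given its word length as degree. By scaling, it vanishes whenever $\alpha_0+\beta_0\ne0$, and hence identically. So $\bar w_k^x=\bar w_{k'}^x$. Note also that a weight with $\bar w^x=0$ for all $x$ is null, by Ree's theorem and Eq. (8).

*Step 3: Each monomial is a deletion.* Write a monomial of the common polynomial as $UV\alpha_{i_1}\cdots\alpha_{i_e}$ with all $i_j\ge1$. Here $U$ contains only $\alpha_0$ and upper generators of degree at least two, and $V$ contains only $\beta_0$ and lower generators of degree at least two.

The monomial occurs in $\bar w_k^x$, so $\deg U\le k-1$. It also occurs in $\bar w_{k'}^x$, so $\deg V\le n-k'$. Its total degree is $n-1$, which gives

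$$
e=(k-1-\deg U)+(n-k'-\deg V)+d\ \ge\ d.
$$

Move $k-1-\deg U$ of the factors $\alpha_i$ into $U$. Rewrite $n-k'-\deg V$ others as $-\beta_i$ and move them into $V$. After relabeling, the monomial with its coefficient equals $\bar G^x\alpha_{i_1}\cdots\alpha_{i_d}$ for some $G^x\in\mathcal A_{k-1}\otimes\mathcal A_{n-k'}$.

Define $G$ on lists of length $n-d$ to be $G^x$ when the $k$-th entry is $x$, and zero otherwise. By the definition of the shuffle product, the deletion weights for $G$ and $z^{i_1},\dots,z^{i_d}$, with their own feature fixed at $x$, are

$$
G^x(-\beta_{i_1})\cdots(-\beta_{i_d})\ \text{ at rank }k,\qquad G^x\alpha_{i_1}\cdots\alpha_{i_d}\ \text{ at rank }k'.
$$

Both reduce to the given monomial under the bar. Subtracting these weights for all monomials and all $x$ leaves two null weights.

*Step 4: The number of competitors.* Suppose every term of $w_k$ involves fewer than $d$ other documents. Then every pair of words in $w_k^x$ has fewer than $d$ centered letters in total. The number of centered letters is a grading of the polynomial ring, and the bar preserves it. By Step 3, every monomial of $\bar w_k^x$ has at least $d$ centered letters. Thus $\bar w_k^x=0$ for all $x$, and $w_k$ is null. ∎

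## B Lower Bound on the Sample Size

We construct an omitted variable that imitates a step in position bias so closely that the features barely distinguish the two.

*Proof of the lower bound in Theorem 4.1.* Use one query and one feature, with $z=1$ if $t<1/2$ and $z=-1$ otherwise. Then $Z(v)=\min(v,1-v)\ge v(1-v)$. The features of a page reveal only the number $M\sim\mathrm{Bin}(n,1/2)$ of positive documents.

Choose $h\in\mathbb R^n$ with $|h_k-h_{k+1}|=1$ and a bounded function $g$. Let $P_\eta$ be the distribution of one session when $\theta_l=\eta h_l$, $\gamma=-\eta g(t)$, and clicks are independent given the documents. For small $\varepsilon$, the models with $\eta=\pm\varepsilon$ belong to the class and have gaps of opposite sign.

Put $g_l(M)=E[g(t_{(l)})\mid M]$. On the finite sample space of $(M,C_1,\dots,C_n)$,

$$
\frac{dP_\eta}{dP_0}=1+\frac\eta2\sum_l(2C_l-1)\bigl(h_l-g_l(M)\bigr)+O(\eta^2).
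$$

Under $P_0$, the clicks are fair coins independent of each other and of $M$. Therefore

$$
\mathrm{KL}(P_\varepsilon\,\|\,P_{-\varepsilon})\le\chi^2(P_\varepsilon\,\|\,P_{-\varepsilon})=\varepsilon^2J+O(\varepsilon^3),\qquad J=\sum_lE\bigl(h_l-g_l(M)\bigr)^2 .
$$

A successful procedure on $N$ sessions requires total variation distance at least $1/2$, so Pinsker's inequality gives $N\cdot\mathrm{KL}\ge1/2$. It suffices to find $h$ and $g$ with $J\le132/\Lambda$.

If $\bar k>\sqrt n/4$, take $g=0$ and let $h$ be the $k$-th unit vector. Then $J=1<17/\Lambda$. Otherwise, by the symmetry that reverses the list and negates $z$, we may assume $k\le\sqrt n/4$. In this case take $h_l=\mathbf 1\{l\le k\}$.

*Choice of $g$.* Let $\nu=n/2$. For a polynomial $F$, define

$$
\Gamma(F)=\binom\nu k^{-1}[y^k]\;(1+y)^\nu\,F\Bigl(\frac y{1+y}\Bigr),
$$

where $[y^k]$ extracts a Taylor coefficient. By finite-dimensional duality, there is a polynomial $u$ with $\int_0^1uF'=\Gamma(F)$ for all $F$ of degree at most $n$ with $F(0)=0$. Set $g(t)=u(2t)$ for $t<1/2$, and $g(t)=0$ otherwise.

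Given $M$ and for $l\le M$, the variable $2t_{(l)}$ has distribution function $\sum_{i=l}^M\binom Miv^i(1-v)^{M-i}$. Applying $\Gamma$ gives

$$
g_l(M)=\sum_{i=l}^k\pi_i,\qquad \pi_i=\binom Mi\binom{\nu-M}{k-i}\Big/\binom\nu k .
$$

This also holds for $l>M$, where both sides vanish. Vandermonde's identity gives $\sum_{i=0}^k\pi_i=1$. So $h_l-g_l(M)$ equals $\sum_{i<l}\pi_i$ for $l\le k$ and is zero for $l>k$. Consequently,

$$
\sum_l|h_l-g_l(M)|\le\sum_{j=1}^kj\,|\pi_{k-j}| .
$$

*Bound on $J$.* Let $Y=|M-\nu|$ and $\rho=k/\nu\le1/2$. Bounding falling factorials gives

$$
\binom M{k-j}\Big/\binom\nu k\le\rho^j\Bigl(\frac{\nu+Y}{\nu-k}\Bigr)^k,\qquad
\Bigl|\binom{\nu-M}j\Bigr|\le\binom{Y+j-1}j .
$$

We also have $\sum_{j\ge1}j\binom{Y+j-1}j\rho^j=\rho Y(1-\rho)^{-Y-1}$ and $(1-\rho)^{-1}\le e^{2\rho}$. Together these yield

$$
\sum_l|h_l-g_l(M)|\le\rho Y\exp\bigl(3\rho Y+2\rho(k+1)\bigr).
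$$

Let $W=|2M-n|/\sqrt n$. Then $\rho Y=kW/\sqrt n\le W/4$ and $2\rho(k+1)\le8k^2/n\le1/2$. Using $W^2\le e^W$ and $E\,e^{\lambda W}\le2e^{\lambda^2/2}$, we obtain

$$
J\le\frac{k^2}n\,E\,e^{5W/2+1}\le2e^{33/8}\,\frac{k^2}n\le124\,\frac{k^2}n .
$$

Since $\Lambda\le\frac{17}{16}\,n/k^2$, this gives $J\le132/\Lambda$. ∎

## C Practical Pitfalls of Signed Weights

The main requirement is information about the pool from which each query's candidates are drawn. It cannot be replaced by centering on the page's own mean, or by any other function of the page.

**Lemma C.1 (No balance from the page alone).** *If fixed functions $w_k,w_{k'}$ of the page's features balance two ranks for every feature distribution, then both are identically zero.*

*Proof.* Fix $x_1,\dots,x_n$. Split $(0,1)$ into consecutive intervals of lengths $p_1,\dots,p_n$, and give feature $x_j$ to documents whose quantile lies in the $j$-th interval. Let $\phi$ indicate the $k$-th interval.

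The difference of the two sides of Eq. (3) is a homogeneous polynomial of degree $n$ in $p$. It vanishes on the open simplex and hence identically. The coefficient of $p_1\cdots p_n$ comes from pages with one document in each interval and equals $n!\,w_k(x_1,\dots,x_n)$. The same argument applies to $w_{k'}$. ∎

Samples from the pool are enough. We can attach an independent draw $x'_j$ to each candidate and use $z_j=f(x_j)-f(x'_j)$ for any bounded $f$. These extra documents are never scored or shown. If centering is only approximate, with $|E[z\mid q]|\le\zeta$, the proof of Theorem 2.2 shows that the weights in Eq. (1) violate Eq. (3) by at most $n\zeta\sup|\phi|$. If only the top of the list is displayed, Eq. (1) needs just the sum of $z$ over the undisplayed candidates.

Three further limits apply. First, the candidates must be independent and scored one at a time, and click probabilities must not depend on neighboring documents. Diversity rerankers and cascading users fall outside the model.

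Second, the factor $\omega$ depends on the hidden score. It cancels from Eq. (7), but a relevance tower trained through Eq. (6) describes the reweighted population. Relevance in the original population is recovered from $L_k-\theta_k$.

Third, Eq. (6) is a statement about expectations. An empirical loss with negative weights can be unbounded below for a flexible tower, so moment statistics such as Eq. (7) and $\Psi$ are safer in finite samples.
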